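# A Short Proof of the Representation of Partially Exchangeable Random Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that, for every $n$, the probability that a random partition of the positive integers restricts to a given partition of $\{1,\ldots,n\}$ depends only on the class sizes in order of appearance. Pitman showed that the classes then have limiting frequencies $P_1,P_2,\ldots$, and that given these frequencies each integer joins the $i$th of the classes already present with probability $P_i$, and otherwise opens a new class. A short proof of this theorem is given, including uniqueness of the mixing distribution. Frequencies may vanish, and their sum may be less than one. The variable $P_i$ is obtained as a weak $L^2$ limit point of the indicators of the $i$th class, and the conditional law of the partition is found by moving one letter in a word. No use is made of de Finetti's theorem, martingales, boundary theory or enumeration of partitions.

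## 1 Introduction

Pitman [9, 10] introduced the notion of a *partially exchangeable* random partition of $\mathbb N:=\{1,2,\ldots\}$. The requirement is that the restriction to $\mathbb N_n:=\{1,\ldots,n\}$ take any given value with a probability $p(n_1,\ldots,n_k)$ depending only on the class sizes $n_1,\ldots,n_k$, listed in order of least elements. His main result, Theorem 15 of [9], is a counterpart of Kingman's [8] representation of exchangeable partitions. It asserts that the classes have almost sure limiting frequencies $P_1,P_2,\ldots$, that

$$p(n_1,\ldots,n_k)=E\left[\prod_{i=1}^k (1-P_1-\cdots-P_{i-1})\,P_i^{\,n_i-1}\right],\tag{1}$$

and that this formula matches the possible functions $p$ bijectively with the probability distributions on

$$\Delta:=\Big\{(x_1,x_2,\ldots): x_i\ge 0,\ \sum_i x_i\le 1\Big\}.$$

Gnedin's recent account [4, Section 2] records two methods of proof. Pitman [9] applies de Finetti's theorem to the indicators of the first class, applies it again once the second class has appeared, and continues by induction. At each stage the conditional probabilities already found must be shown to survive conditioning on one more frequency. This is done using a Markov property of the class sizes and reversed martingale convergence. Kerov [7], as described in [4], starts from an explicit formula for the Martin kernel, finds its limits, and identifies these with the extreme solutions by the Vershik–Kerov ring theorem. Both routes are sketched in a more general setting in Gnedin [3, Proposition 4]. See also Evans, Grübel and Wakolbinger [2, Section 6.2] for the boundary point of view.

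Both methods reach the conditional law of the partition through the asymptotics of the class sizes. The present paper finds the conditional law first, with no reference to these asymptotics. Let $T_n$ be the index of the class containing $n$. If class $i$ is present in $\mathbb N_m$, an occurrence of $i$ at place $m+1$ of the sequence $(T_n)$ can be moved to any later place $n$. This changes no probability, and disturbs nothing beyond place $n$. Letting $n\to\infty$ identifies the conditional probability of $T_{m+1}=i$ with a weak limit of the indicators $1(T_n=i)$. That is the whole argument, and it treats all classes at once. Convergence of the frequencies then comes from the strong law for coin tossing, which is needed in [9] too, for the easy half of the theorem.

Section 2 codes partitions as words and states the standard facts to be used. Section 3 contains the limit argument, which applies to any random sequence of positive integers. The representation is deduced in Section 4. Section 5 shows that the same argument proves de Finetti's theorem for sequences with countably many values, and Gnedin's representation of constrained partitions.

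## 2 Preliminaries

Let $\Pi$ be a random partition of $\mathbb N$, with classes $\mathcal A_1,\mathcal A_2,\ldots$ in order of least elements. Put $\mathcal A_i=\emptyset$ if there are fewer than $i$ classes. As in [9], let $T_n=i$ if $n\in\mathcal A_i$, and write

$$K_n:=\max(T_1,\ldots,T_n),\qquad N_{in}:=\#(\mathcal A_i\cap\mathbb N_n).$$

The maximum of an empty list is taken to be $0$.

A *word* is a finite, possibly empty, sequence of positive integers, called its *letters*. Juxtaposition denotes concatenation, and $[w]$ is the event that $(T_1,T_2,\ldots)$ begins with the word $w$. Call a word *admissible* if no letter exceeds the maximum of the preceding letters by more than $1$. Partitions of $\mathbb N_n$ correspond bijectively to admissible words of length $n$, and $[w]$ is empty if $w$ is not admissible. An admissible word with largest letter $k$ contains each of $1,\ldots,k$. Its *shape* is $(n_1,\ldots,n_k)$, where $n_i$ is the number of occurrences of $i$.

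**Definition 1** The partition $\Pi$ is a *partially exchangeable partition* (PEP), with *probability function* (PEPF) $p$, if $\Pr[w]=p(n_1,\ldots,n_k)$ for every non-empty admissible word $w$ of shape $(n_1,\ldots,n_k)$.

If $w$ has largest letter $k$, then $[w]$ is the disjoint union of the events $[wi]$, $1\le i\le k+1$. So a PEPF satisfies

$$p\ge0,\qquad p(1)=1,\qquad p(n_1,\ldots,n_k)=\sum_{i=1}^k p(n_1,\ldots,n_i+1,\ldots,n_k)+p(n_1,\ldots,n_k,1).\tag{2}$$

Conversely, a solution of (2) defines consistent probability distributions on the admissible words of lengths $1,2,\ldots$. By Kolmogorov's extension theorem it is the PEPF of a PEP, whose distribution is unique.

The only consequence of partial exchangeability needed for the representation is the following.

**Lemma 2** *If $\Pi$ is a PEP and the letter $i$ occurs in the word $w$, then*

$$\Pr[w\,i\,u\,v]=\Pr[w\,u\,i\,v]\quad\text{for all words }u,v.\tag{3}$$

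**Proof.** A copy of $i$ inserted in $wuv$ anywhere after $w$ does not exceed the maximum of the letters before it, and so does not alter the running maximum. Hence each of the two words in (3) is admissible iff $wuv$ is. If they are admissible they have the same shape, and if not, both events are empty. □

**Note.** The letter must be moved, rather than swapped with another. Moving the last letter of $1231$ to the second place gives the admissible word $1123$, whereas swapping those two places gives $1132$. An old letter can thus be carried past the first appearances of any number of new ones, which is why no induction over classes is required.

Apart from Kolmogorov's theorem, three textbook facts will be used.

(a) A bounded sequence in a Hilbert space has a weakly convergent subsequence. A closed linear subspace is weakly closed.

(b) Two finite measures that agree on a $\pi$-system containing the whole space agree on the $\sigma$-field it generates.

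(c) In independent trials with success probability $x$, the proportion of successes tends to $x$ almost surely.

## 3 Random sequences of positive integers

In this section $(T_n)$ need not come from a partition. The notation $[w]$ keeps its meaning.

**Proposition 3** *Let $T_1,T_2,\ldots$ be any random variables with values in $\mathbb N$. There is a random element $P=(P_1,P_2,\ldots)$ of $\Delta$, on the same probability space, such that for every word $w$ and letter $i$ satisfying (3),*

$$\Pr([wi]\mid P)=P_i\,\Pr([w]\mid P)\quad\text{a.s.}\tag{4}$$

**Proof.** By (a) and a diagonal argument, there are random variables $P_i$ and a single subsequence of values of $n$ along which

$$E[Z\,1(T_n=i)]\to E[Z P_i]\quad\text{for all }Z\in L^2,\ i\in\mathbb N.\tag{5}$$

Taking $Z$ to be the indicator of $\{P_i<0\}$, or of $\{P_1+\cdots+P_k>1\}$, shows that these events are null. So it may be assumed that $P\in\Delta$. Let $\mathcal T_r$ be the $\sigma$-field generated by $T_{r+1},T_{r+2},\ldots$ and the null events. The closed subspace $L^2(\mathcal T_r)$ contains $1(T_n=i)$ for all $n>r$. So by (a), $P$ is $\mathcal T_r$-measurable for every $r$.

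Suppose that $w$ and $i$ satisfy (3), let $m$ be the length of $w$, and let $n>m$. Summing (3) over all words $u$ of length $n-m-1$ gives

$$\Pr([wi]\cap B)=\Pr([w]\cap\{T_n=i\}\cap B),\tag{6}$$

where $B$ is the event that $(T_{n+1},T_{n+2},\ldots)$ begins with $v$. As $v$ varies, these events together with $\emptyset$ form a $\pi$-system. So by (b), formula (6) holds for all $B\in\mathcal T_n$.

In particular, if $B\in\sigma(P)$ then (6) holds for every $n>m$. Apply (5), with $Z$ the indicator of $[w]\cap B$, to obtain

$$\Pr([wi]\cap B)=E\big[P_i\,1_{[w]\cap B}\big],\qquad B\in\sigma(P).$$

This is (4). □

Weak $L^2$ limits of indicators are the basis of Rényi's [12] theory of stable sequences of events, and Rényi and Révész [13] used them to prove de Finetti's theorem for exchangeable events. Sending a coordinate far into the future and conditioning on the tail is also a familiar way to treat exchangeable sequences; see Aldous [1] and Kallenberg [6, Chapter 1]. What is added here is the observation that this argument needs only the identity (3), for one pair $(w,i)$ at a time. By Lemma 2 it therefore applies directly to the sequence $(T_n)$ of a PEP, which is in general neither exchangeable nor stationary.

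## 4 Random partitions of the positive integers

**Definition 4** Let $P$ be a random element of $\Delta$. A random partition $\Pi$ of $\mathbb N$ is *directed by* $P$ if (4) holds whenever $w$ is admissible and $i$ occurs in $w$.

That is to say, given $P$ and the restriction of $\Pi$ to $\mathbb N_n$, with $k$ classes, $n+1$ joins class $i\le k$ with probability $P_i$. It opens a new class with the remaining probability $1-P_1-\cdots-P_k$. This is the sequential description in [9, Proposition 14].

The next two propositions make up the easy half of the theorem. They are known, and are proved here for completeness. The following construction is a discrete form of ones used by Gnedin [3, Section 5] and by Pitman and Yakubovich [11, Section 2].

**Construction 5** Let $P$ have any distribution on $\Delta$. Given $P$, let $Y_1,Y_2,\ldots$ be independent, each equal to $i\in\mathbb N$ with probability $P_i$ and to $\infty$ with probability $1-\sum_iP_i$. Define a partition of $\mathbb N$ recursively by

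$$T_{n+1}:=\min(Y_{n+1},\,K_n+1),\qquad n=0,1,2,\ldots\tag{7}$$

For $i\le K_n$, formula (7) gives $T_{n+1}=i$ iff $Y_{n+1}=i$. Since $Y_{n+1}$ is independent of $T_1,\ldots,T_n$ given $P$, this partition is directed by $P$.

**Proposition 6** *A random partition directed by $P$ is a PEP with PEPF (1), and*

$$\lim_{n\to\infty}N_{in}/n=P_i\quad\text{a.s.},\qquad i=1,2,\ldots\tag{8}$$

**Proof.** Multiply the conditional probabilities along an admissible word $w$ of shape $(n_1,\ldots,n_k)$. The first occurrence of $i$ contributes $1-P_1-\cdots-P_{i-1}$, and each later occurrence contributes $P_i$. So

$$\Pr([w]\mid P)=\prod_{i=1}^k(1-P_1-\cdots-P_{i-1})\,P_i^{\,n_i-1}.\tag{9}$$

Taking expectations gives the first assertion.

By (9), the distribution of $P$ determines the joint distribution of $P$ and the partition. So it is enough to check (8) for Construction 5. There, if $1(T_n=i)\ne1(Y_n=i)$, then $T_n=K_{n-1}+1\le i$, so $n$ is the least element of one of $\mathcal A_1,\ldots,\mathcal A_i$. Hence $N_{in}$ differs from $\#\{j\le n:Y_j=i\}$ by at most $i$. Now apply (c) conditionally given $P$. □

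Pitman also states the representation in terms of a construction that forms one whole class at a time [9, Construction 13], extending one of Hoppe [5].

**Construction 7** Let $W=(W_1,W_2,\ldots)$ be a random sequence in $[0,1]$. Given $W$, let $X_{ni}$, for $n,i\in\mathbb N$, be independent indicators, with $X_{ni}$ having mean $W_i$. Start with $\mathcal C_0=\mathbb N$. For $i=1,2,\ldots$, as long as $\mathcal C_{i-1}$ is non-empty, put

$$\mathcal A_i=\{\min\mathcal C_{i-1}\}\cup\{n\in\mathcal C_{i-1}:X_{ni}=1\},\qquad \mathcal C_i=\mathcal C_{i-1}\setminus\mathcal A_i .$$

**Proposition 8** *The partition of Construction 7 is directed by the sequence $P_i=W_i\prod_{j<i}(1-W_j)$. Every random element of $\Delta$ is of this form.*

**Proof.** The variables $Y_n:=\inf\{i:X_{ni}=1\}$ have the conditional distribution required in Construction 5. Suppose $K_n=k$. The least elements of $\mathcal A_1,\ldots,\mathcal A_k$ lie in $\mathbb N_n$, so $n+1$ is placed in the first of these classes $\mathcal A_i$ for which $X_{n+1,i}=1$. If there is none, then $n+1=\min\mathcal C_k$, and it is placed in $\mathcal A_{k+1}$. Thus (7) holds. For the second assertion take $W_i=P_i/(1-P_1-\cdots-P_{i-1})$, with $0/0=0$. □

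Here is Theorem 15 of [9], together with the conditional form of it obtained in Pitman's proof.

**Theorem 9** (Pitman)

(i) *If $\Pi$ is a PEP of $\mathbb N$, the limits $P_i=\lim_n N_{in}/n$ exist almost surely, $\Pi$ is directed by $P=(P_i)$, and the PEPF of $\Pi$ is given by (1). Each of Constructions 5 and 7 can produce a partition with the same distribution as $\Pi$.*

(ii) *Formula (1) defines a bijection from the probability distributions on $\Delta$ onto the solutions of (2), that is, onto the PEPF's.*

**Remark.** The bijection in (ii) is affine. So the extreme PEPF's are the images of the point masses on $\Delta$, namely the functions (1) with $P$ non-random.

**Proof.** (i) By Lemma 2 and Proposition 3, $\Pi$ is directed by some random element $P$ of $\Delta$. By Proposition 6, this $P$ is the sequence of almost sure limiting frequencies, and (1) holds. Each construction can produce a partition directed by a copy of $P$. Such a partition has the same PEPF (1), hence the same distribution as $\Pi$.

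(ii) By Construction 5 and Proposition 6, formula (1) sends each distribution on $\Delta$ to a PEPF. By (i), every PEPF is obtained. Finally, the PEPF determines the distribution of the partition in Construction 5, and by (8) this determines the distribution of $P$. □

## 5 Variations on the argument

Other symmetry assumptions supply (3) for other pairs $(w,i)$. When all pairs are available, Proposition 3 gives the form of de Finetti's theorem on which the proof in [9] is based.

**Corollary 10** (de Finetti) *If $(T_n)$ is an infinite exchangeable sequence with values in $\mathbb N$, there is a random probability distribution $P$ on $\mathbb N$ given which the $T_n$ are independent with distribution $P$.*

**Proof.** Now (3) holds for all $w$ and $i$, including the empty word $w$. So (4) gives $\Pr([i_1\cdots i_n]\mid P)=P_{i_1}\cdots P_{i_n}$. Summing over words of length one shows that $\sum_iP_i=1$ a.s. □

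For a second variation, fix positive integers $\rho_1,\rho_2,\ldots$. Let $f(w)$ be the largest $k\ge0$ such that each letter $i\le k$ occurs at least $\rho_i$ times in $w$. Call a word *$\rho$-admissible* if each of its letters is at most $1+f(w')$, where $w'$ is the part of the word before that letter. These words code the constrained partitions of Gnedin [3], and the choice $\rho_i\equiv1$ gives the admissible words of Section 2. The following is Proposition 4 of [3], where a proof is sketched.

**Corollary 11** (Gnedin) *Let $(T_n)$ be an infinite random sequence whose initial words are all $\rho$-admissible. Suppose that any two $\rho$-admissible words which are rearrangements of each other have the same probability. Then each letter $i$ has an almost sure limiting frequency $P_i$. Given $P$ and an initial word $w$ with $f(w)=k$, the next letter is $i$ with probability $P_i$ for $i\le k$, and is otherwise $k+1$.*

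**Proof.** If $i\le f(w)$, inserting $i$ anywhere after $w$ changes none of the running values of $f$. So (3) holds, just as in Lemma 2, and Proposition 3 gives the stated conditional law for some $P$. This law is realized by (7) with $f(T_1\cdots T_n)$ in place of $K_n$. In that realization, $1(T_n=i)\ne1(Y_n=i)$ only if $n$ is one of the first $\rho_j$ places occupied by some letter $j\le i$. There are at most $\rho_1+\cdots+\rho_i$ such places, so (c) identifies $P_i$ as the limiting frequency of $i$. □
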